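# The exact convergence rate of the stopping criterion based on the gap of expected minimum simple regrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishibashi et al. (2023) stop Bayesian optimization when a computable bound on the gap of expected minimum simple regrets becomes small. Their convergence theorem states that this bound tends to zero under GP-LCB. We determine how far that theorem can be improved. We assume that the objective is drawn from a known Gaussian process prior on $[0,1]^d$, that the noise is Gaussian, and that the algorithm and the criterion share a trade-off parameter $\beta_t\approx b\log t$. For Matérn and squared exponential kernels, the almost sure upper envelope of the bound has order exactly $(\log\log t/\log t)^{3/2}$. The envelope of the UCB–LCB criterion of Makarova et al. (2022) has order exactly $\log\log t/\log t$. We find both leading constants. We also show that a lemma on which the original proof rests is false, and we prove the convergence without it. If the criterion uses a fixed fraction of the algorithm's parameter, both rates become polynomial.

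## 1 INTRODUCTION

This paper asks how fast a stopping criterion for Bayesian optimization (BO) converges. Two well-known criteria are built from confidence bounds. Makarova et al. (2022) monitor the difference $\kappa_t$ between the best upper and the best lower confidence bound. Ishibashi et al. (2023) monitor a quantity $\Delta\tilde R_t$ whose main term is $\kappa_{t-1}$ times the square root of the Kullback–Leibler (KL) divergence between consecutive posteriors.

The main theoretical argument for the second criterion is Theorem 2 of Ishibashi et al. It states that $\Delta\tilde R_t\to0$ under GP-LCB, and the authors contrast this with the lack of such a guarantee for $\kappa_t$. The theorem gives no rate. Since the simple regret of GP-LCB decays polynomially, one might expect a polynomial rate here too. We show that there is none.

Our setting is the Bayesian setting of that theorem, with fixed hyperparameters, Gaussian noise of precision $\lambda$, and logarithmic $\beta_t$. Our contributions are the following.

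**1:** For Matérn and squared exponential (SE) kernels we prove that, almost surely,
$$\limsup_{t\to\infty}\frac{\beta_t}{\log\beta_t}\,\kappa_t=aW,\qquad \limsup_{t\to\infty}\Big(\frac{\beta_t}{\log\beta_t}\Big)^{3/2}\Delta\tilde R_t=\frac{\sqrt\lambda\,W^2}{2}\Big(\frac{2a}{3}\Big)^{3/2}.$$
Here $W=\max f-\min f$. The exponent is $a=1+d/(2\nu)$ for Matérn smoothness $\nu>0$, and $a=1$ for the SE kernel.

**2:** We show that the confidence width at the queried point does not tend to zero, contrary to the lemma used in the original proof. Our proof of convergence avoids that lemma. It also removes the assumptions that the incumbent eventually stops changing and that $\kappa_t$ is bounded.

**3:** We show that using the same parameter in the algorithm and the criterion is a critical choice. If the criterion uses $\rho\beta_t$, then $\kappa_t$ decays polynomially for every $\rho<1$ and fails to converge to zero for every $\rho>1$.

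These results concern convergence of the whole sequence. The *first* crossing of a threshold still occurs in polynomial time (Corollary 1).

## 2 BAYESIAN OPTIMIZATION

Let $\Theta=[0,1]^d$, and let $f$ be a centered Gaussian process (GP) with known kernel $k$ and $k(x,x)\le1$. We call $k$ a *Hölder kernel* if $\mathrm{Var}(f(x)-f(x'))\le C|x-x'|^c$ for some $C,c>0$. Linear, SE and Matérn kernels all qualify. We take the continuous version of $f$ and write
$$f^*=\min f=f(\theta^*),\qquad r=f-f^*,\qquad W=\max r.$$

We observe $y_t=f(\theta_t)+\epsilon_t$ with independent $\mathcal N(0,\lambda^{-1})$ noise. Let $\mathcal F_t$ be generated by the first $t$ queries and observations, let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and let $\Theta_t=\{\theta_1,\dots,\theta_t\}$. The posterior $p_t$ has mean $\mu_t$, covariance $k_t$ and standard deviation $\sigma_t$.

Let $\beta_t$ be the trade-off parameter used with $p_t$. We assume that it is positive and nondecreasing, and that
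$$\beta_t=b\log t+b_0+O(1/t)\qquad\text{for some }b>0.$$
This covers the Bayesian schedules of Srinivas et al. (2010), which Ishibashi et al. use. Put $\mathrm{LCB}_t=\mu_t-\sqrt{\beta_t}\sigma_t$ and $\mathrm{UCB}_t=\mu_t+\sqrt{\beta_t}\sigma_t$. After a fixed finite initial design, **GP-LCB** takes $\theta_{t+1}$ to be an $\mathcal F_t$-measurable minimizer of $\mathrm{LCB}_t$. All results refer to this algorithm, run without stopping.

Write $q_t=\sigma_t(\theta_{t+1})$. The posterior is updated by
$$\mu_{t+1}=\mu_t+u_tZ_{t+1},\qquad k_{t+1}=k_t-u_t\otimes u_t,\qquad u_t=\frac{k_t(\cdot,\theta_{t+1})}{\sqrt{q_t^2+\lambda^{-1}}}.\tag{1}$$
The standardized residual $Z_{t+1}$ is $\mathcal N(0,1)$ and independent of $\mathcal F_t$.

## 3 EXISTING GUARANTEES FOR STOPPING CRITERIA

Makarova et al. (2022) bound the simple regret by
$$\kappa_t=\min_{\Theta_t}\mathrm{UCB}_t-\min_\Theta\mathrm{LCB}_t.\tag{2}$$
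Ha et al. (2019, Proposition 5.1) state that essentially the same quantity eventually stays below any tolerance with high probability. Their statement contains no rate, and we do not use it.

Ishibashi et al. (2023) define $R_t=\mathbb E_t[\min f]-f^*$ and the gap $\Delta R_t=|R_t-R_{t-1}|$. As a bound on this gap they propose
$$\Delta\tilde R_t=v\big(\phi(g)+g\Phi(g)\big)+|\Delta\mu_t^*|+\kappa_{t-1}\sqrt{\tfrac12D_{\rm KL}[p_t\|p_{t-1}]}.\tag{3}$$
Here $\phi$ and $\Phi$ are the standard normal density and distribution function, $\theta_t^*$ is the incumbent, and $\Delta\mu_t^*=\mu_{t-1}(\theta^*_{t-1})-\mu_t(\theta_t^*)$. Also, $v^2$ is the variance of $f(\theta_t^*)-f(\theta_{t-1}^*)$ under $p_t$, and $g=-\Delta\mu_t^*/v$. When $v=0$, the first term is defined by continuity.

In their theory the incumbent minimizes $f$ over $\Theta_t$. In their implementation it is the point with the smallest observation. Our results hold for both choices. In our notation, their Eq. (4) reads
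$$2D_{\rm KL}[p_{t+1}\|p_t]=\log(1+\lambda q_t^2)+\frac{\lambda q_t^2}{1+\lambda q_t^2}\,(Z_{t+1}^2-1).\tag{4}$$
Their convergence proof uses their Lemma 5, which they attribute to Ha et al., to conclude that $\sqrt{\beta_t}\,q_t\to0$.

Later guarantees address other questions. Wilson (2024) proves that a probabilistic regret criterion is eventually always satisfied when the queries are dense. Xie et al. (2026) bound the cost-adjusted regret of a cost-aware rule. Wang et al. (2026) tighten the regret certificate of GP-UCB and obtain termination from convergence along a subsequence. Cai et al. (2021) and Iwazaki (2025) bound the number of substantially suboptimal queries from above. We know of no earlier rate, upper or lower, for the full sequences (2) and (3).

Two classical ideas underlie our analysis. Optimistic algorithms keep returning to bad arms, at times when the confidence width is close to the arm's regret (see Lai and Robbins, 1985, and Liu et al., 2024, for last-iterate consequences). A reflected random walk with negative drift has excursions of logarithmic height (Iglehart, 1972). In our problem there is a continuum of correlated walks, and the algorithm decides which of them moves next.

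## 4 CONVERGENCE RATE OF THE STOPPING CRITERION

### 4.1 Upper Bound for General Kernels

**Theorem 1.** *In the setting of Section 2, let $k$ be a Hölder kernel. There is a deterministic $c>0$ such that, almost surely,*
$$\kappa_t=O\Big(\frac{\log\beta_t}{\beta_t}\Big),\qquad \Delta\tilde R_t=O\Big(\Big(\frac{\log\beta_t}{\beta_t}\Big)^{3/2}\Big),\qquad \Delta R_t=O(t^{-c}).$$

The proof is in Appendix A. The idea is that at most times $q_t$ is polynomially small, and $\min\mathrm{LCB}_t$ is then very close to $f^*$. Between two such times the lower bound cannot fall far. Indeed, $\mu_t(x)$ moves only when $\sigma_t(x)$ shrinks, and this shrinking pushes $\mathrm{LCB}_t(x)$ upward.

### 4.2 Matching Lower Bound and Exact Constants

**Theorem 2.** *In the setting of Section 2, let $k$ be a Matérn kernel with smoothness $\nu>0$ and put $a=1+d/(2\nu)$, or let $k$ be the SE kernel and put $a=1$. Almost surely,*
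$$\limsup_{t\to\infty}\sqrt{\beta_t}\,q_t=W,\tag{5}$$
$$\limsup_{t\to\infty}\frac{\beta_t}{\log\beta_t}\,\kappa_t=aW,\tag{6}$$
$$\limsup_{t\to\infty}\Big(\frac{\beta_t}{\log\beta_t}\Big)^{3/2}\Delta\tilde R_t=\frac{\sqrt\lambda\,W^2}{2}\Big(\frac{2a}{3}\Big)^{3/2}.\tag{7}$$

The proof is in Appendix B. The constants can be understood as follows. By time $t$, the algorithm has queried the nearly *worst* region at least of order $\beta_t^a$ times. After such a query, a run of low observations depresses the lower bound by $\gamma W\log\beta_t/\beta_t$ with probability about $\beta_t^{-\gamma}$. The next residual exceeds $z\sqrt{\log\beta_t}$ with probability about $\beta_t^{-z^2/2}$. The attainable pairs therefore satisfy $\gamma+z^2/2\le a$. Maximizing $\gamma$ gives (6), and maximizing $\gamma z$ gives (7).

Since $W>0$ almost surely, Eq. (5) refutes Lemma 5 of Ishibashi et al., for example for the SE kernel. Since $\Delta R_t$ decays polynomially, Eq. (7) also holds for $\Delta\tilde R_t-\Delta R_t$. It thus gives the exact rate at which the criterion approaches the gap that it replaces.

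**Corollary 1.** *Under the assumptions of Theorem 2, almost surely each of $\kappa_t$ and $\Delta\tilde R_t$ first falls below $\varepsilon$ within $O(\varepsilon^{-C})$ steps, where $C$ is deterministic. The last times $T_\kappa(\varepsilon)$ and $T_R(\varepsilon)$ at which they exceed $\varepsilon$ satisfy*
$$\limsup_{\varepsilon\downarrow0}\frac{\varepsilon\log T_\kappa(\varepsilon)}{\log(1/\varepsilon)}=\frac{aW}{b},\qquad \limsup_{\varepsilon\downarrow0}\frac{\varepsilon^{2/3}\log T_R(\varepsilon)}{\log(1/\varepsilon)}=\frac{4a}{9b}\Big(\frac{\lambda W^4}{4}\Big)^{1/3}.$$

*Proof.* Lemmas 1 and 3 and Eq. (13) in the appendix show that $\kappa_t$ and $\Delta\tilde R_{t+1}$ are $O(t^{-c})$ at all but $\sqrt T$ of the first $T$ steps. This gives the first claim. For the second, apply the inverse of the eventually decreasing function $\beta\mapsto\log\beta/\beta$ to (6) and to the $2/3$ power of (7). This inverse is asymptotic to $y^{-1}\log(1/y)$ as $y\downarrow0$, and $\beta_t\sim b\log t$. □

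### 4.3 Choice of the Trade-off Parameter

Keep the algorithm unchanged, and let $\kappa_t^\rho$ and $\Delta\tilde R_t^\rho$ denote (2) and (3) computed with $\rho\beta_t$.

**Theorem 3.** *Under the assumptions of Theorem 2, the following hold almost surely.*

*(a) If $0<\rho<1$, then $\kappa_t^\rho$ and $\Delta\tilde R_t^\rho$ are $O(t^{-c})$ for a deterministic $c=c(\rho)>0$.*

*(b) If $\rho>1$, then $\limsup_t\kappa_t^\rho=(\sqrt\rho-1)W$, while $\Delta\tilde R_t^\rho=O(\sqrt{\log\beta_t/\beta_t})$.*

*Proof.* By Lemma 3(b,c), for each $\varepsilon\in(0,1)$,
$$\kappa_t^\rho\le\max_{x\in\Theta}\big(\sqrt\rho(1+\varepsilon)-1+\varepsilon\big)\,r(x)+O(t^{-c}).$$
Taking $\varepsilon$ small gives both upper bounds on $\kappa_t^\rho$. Evaluating the lower confidence bound at $\theta_{t+1}$ and using Lemma 3(a,c) gives $\kappa_t^\rho\ge(\sqrt\rho-1)\sqrt{\beta_t}q_t-o(1)$. Eq. (5) then gives the equality in (b). The claims on $\Delta\tilde R_t^\rho$ follow from Lemma 3(d) and Eq. (13). □

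Thus the KL factor turns a nonconvergent criterion into a convergent one exactly when $\rho>1$. One can also obtain polynomial convergence without changing the criterion's confidence level. It suffices to multiply the algorithm's parameter by any constant greater than one.

### 4.4 Possible Limitation and Extension

Our results are asymptotic, and we report no experiments. The slow rates come from rare exploratory steps, so they do not imply that a rule which stops at the first crossing is slow. We assume a correctly specified prior with fixed hyperparameters, and we treat only GP-LCB. For Hölder kernels other than Matérn and SE we prove only the upper bounds. We have not optimized the polynomial exponents.

## 5 CONCLUSION

Under GP-LCB with a known Matérn or SE prior, the criterion of Ishibashi et al. converges to zero, although the lemma used to show this is false. Its envelope is an explicit multiple of $(\log\log t/\log t)^{3/2}$, so their convergence theorem admits no faster rate. The criterion of Makarova et al. converges as well. Both rates are logarithmic because the algorithm and the criterion share the same trade-off parameter.

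## A Proof of Theorem 1

Put $L_t=\min\mathrm{LCB}_t$ and $D_t=f^*-L_t$. We write $e_t$ for any quantity that is almost surely $O(t^{-c})$, uniformly on $\Theta$, with a deterministic exponent $c>0$. Other constants $C,c>0$ may depend on the sample path unless they are called deterministic.

The letter $\Lambda$ denotes a functional $h\mapsto h(x)$ or $h\mapsto h(x)-h(x')$, and $\mathrm{Var}_t(\Lambda)$ is the variance of $\Lambda f$ under $p_t$. Set $V_{s,t}(\Lambda)=\mathrm{Var}_s(\Lambda)-\mathrm{Var}_t(\Lambda)$, and write $V_{s,t}(x)$ for a point evaluation. For finite $t$, Eq. (1) gives $V_{s,t}(\Lambda)=\sum_{s\le i<t}(\Lambda u_i)^2$. We add a final time $\infty$ at which $f$ is revealed, so $\mu_\infty=f$ and $\mathrm{Var}_\infty=0$.

We use three lemmas.

**Lemma 1.** *There is a deterministic $c_0>0$ with the following property. Call $t$ **quiet** if $q_t\le t^{-c_0}$. For all $T$ above a deterministic bound, at most $\sqrt T$ times $t\le T$ are not quiet.*

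*Proof.* Split $\Theta$ into polynomially many (in $1/\varepsilon$) cells, within which increments of $f$ have standard deviation at most $\varepsilon/2$. The posterior variance depends only on the design. For a fixed design, the average of $n$ observations in the cell of $x$ estimates $f(x)$ with mean squared error at most $\varepsilon^2/4+1/(\lambda n)$. Hence each cell receives at most $1+2/(\lambda\varepsilon^2)$ queries with $q_t>\varepsilon$. Take $\varepsilon=T^{-c_0}$ with $c_0$ small. □

In particular, $[t-2\sqrt t,\,t-2]$ contains a quiet time for large $t$. On $[t-2\sqrt t,\,t]$ the parameter $\beta$ changes by only $e_t$.

The next lemma is a version of Lévy's modulus of continuity that is uniform over $\Theta$.

**Lemma 2.** *There are a deterministic $K$ and an almost surely finite $H$ such that, for all $\Lambda$ and all $s\le t\le\infty$, with $V=V_{s,t}(\Lambda)$,*
$$|\Lambda\mu_t-\Lambda\mu_s|\le\sqrt V\,\Big(H+K\sqrt{\log_+(1/V)}\Big).\tag{8}$$
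*The right side is read as zero when $V=0$.*

*Proof.* Kolmogorov's criterion gives $\mathbb E\|f\|_{C^{\alpha_0}}<\infty$ for some $\alpha_0>0$. Hence $\|\mu_t\|_{C^{\alpha_0}}\le\mathbb E_t\|f\|_{C^{\alpha_0}}$ is almost surely bounded in $t$. Also, $\mathrm{Var}_t(\Lambda)$ is Hölder continuous in $(x,x')$, uniformly in $t$. So for $\delta=2^{-j}$ there is a deterministic grid of $\delta^{-O(1)}$ functionals with the following property. For large $j$, rounding to the grid changes every $\Lambda\mu_t$ and every $\mathrm{Var}_t(\Lambda)$ by at most $\delta^2$.

Fix a grid functional and an integer $0\le i\le4\delta^{-2}$. Let $\tau_i$ be the first time at which $\mathrm{Var}_t(\Lambda)\le i\delta^2$. The process
$$\exp\big(\eta\Lambda\mu_t+\eta^2\mathrm{Var}_t(\Lambda)/2\big)=\mathbb E_te^{\eta\Lambda f}$$
is a martingale. Apply Ville's inequality from time $\tau_i$ with $\eta=\pm\sqrt j/\delta$. With probability at least $1-2e^{-Aj}$,
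$$|\Lambda\mu_t-\Lambda\mu_{\tau_i}|\le(A+2)\delta\sqrt j\quad\text{for all }t\ge\tau_i\text{ with }V_{\tau_i,t}(\Lambda)\le4\delta^2.$$
For a large deterministic $A$, the Borel–Cantelli lemma makes this hold for all grid functionals, all $i$ and all large $j$.

Now suppose $V_{s,t}(\Lambda)\le\delta^2$. After rounding, $V_{s,t}\le3\delta^2$. For $i=\lceil\mathrm{Var}_s/\delta^2\rceil$ we have $\tau_i\le s$ and $V_{\tau_i,t}\le4\delta^2$. So the original increment is at most $(2A+4)\delta\sqrt j+2\delta^2$. This proves (8) for $V$ below a random positive level. Larger $V$ are covered by the boundedness of $\mu_t$ and the choice of $H$. □

We record two consequences. For each $\varepsilon>0$, splitting according to whether $\sigma_t\ge t^{-c}$ for a small $c$ gives
$$|\mu_t-f|\le\varepsilon\sqrt{\beta_t}\,\sigma_t+e_t.\tag{9}$$
For all large $B$, splitting according to whether $V\ge B^{-8}$ gives
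$$|\Lambda\mu_t-\Lambda\mu_s|\le C\sqrt{V_{s,t}(\Lambda)\log B}+B^{-3}.\tag{10}$$

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and $\rho>0$. Almost surely:*

*(a) $D_t\ge-e_t$. At quiet times, $D_t=e_t$ and $r(\theta_{t+1})=e_t$.*

*(b) On $\Theta$, $\sqrt{\beta_t}\sigma_t\le(1+\varepsilon)r+e_t$ and $|\mu_t-f|\le\varepsilon r+e_t$. Also, $\sqrt{\beta_t}q_t\ge(1-\varepsilon)r(\theta_{t+1})-e_t$.*

*(c) $\min_{\Theta_t}(\mu_t+\sqrt{\rho\beta_t}\sigma_t)=f^*+e_t$. In particular, $\kappa_t=D_t+e_t$.*

*(d) The first two terms of (3) are $e_t$.*

*Proof.* (a) By (9), $L_t\le\mathrm{LCB}_t(\theta^*)\le f^*+e_t$. At a quiet time, (9) also gives $L_t=\mathrm{LCB}_t(\theta_{t+1})\ge f(\theta_{t+1})-e_t$.

(b) Take a quiet $s\in[t-2\sqrt t,t]$. For any $\varepsilon'>0$,
$$\sqrt{\beta_s}\sigma_s\le\mu_s-L_s\le r+\varepsilon'\sqrt{\beta_s}\sigma_s+e_t.$$
Since $\sigma_t\le\sigma_s$, the first claim follows. Eq. (9) then gives the second. The third follows from $\sqrt{\beta_t}q_t=\mu_t(\theta_{t+1})-L_t$ and (a).

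(c) By (a), $\Theta_t$ contains a point with $r=e_t$. Applying (b) at that point gives the upper bound. The lower bound holds because (b) gives $\mu_t\ge f^*-e_t$.

(d) We first show that $r(\theta_t^*)=e_t$. For the true best point this follows from (a).

For the best observation, note that quietness of $i$ is determined before $\epsilon_{i+1}$ is drawn. So the noise variables that follow non-quiet times form an initial segment of an i.i.d. sequence. By Lemma 1, the minimum of $\epsilon_{i+1}$ over those $i<t$ that are non-quiet or below $\sqrt t$ is at least $-(1+o(1))\sqrt{\log t/\lambda}$. The minimum over all $i<t$ is $-(1+o(1))\sqrt{2\log t/\lambda}$. As $f$ is bounded, the best observation eventually follows a quiet time $i\ge\sqrt t$, and (a) applies.

Now (b) gives $v=e_t$ and $\Delta\mu_t^*=e_t$. The sum of the two terms lies in $[0,\,v+2|\Delta\mu_t^*|]$. □

**Bound on $\kappa_t$.** Let $x=\theta_{t+1}$ and $s\in[t-2\sqrt t,t]$. We have $D_t-D_s\le\mathrm{LCB}_s(x)-\mathrm{LCB}_t(x)$ and $\sigma_s-\sigma_t\ge V_{s,t}/(2\sigma_s)$. Therefore
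$$D_t-D_s\le\mu_s(x)-\mu_t(x)-\frac{\sqrt{\beta_t}\,V_{s,t}(x)}{2\sigma_s(x)}+e_t,\tag{11}$$
with $0/0=0$. Let $s$ be the last quiet time up to $t$. Eq. (10) and the inequality of arithmetic and geometric means give
$$D_t+\frac{\sqrt{\beta_t}\,V_{s,t}(x)}{4\sigma_s(x)}\le C\,\frac{\sigma_s(x)\log\beta_t}{\sqrt{\beta_t}}+2\beta_t^{-3}.\tag{12}$$
Since $\sigma_s\le C/\sqrt{\beta_t}$, we obtain $\kappa_t=D_t+e_t=O(\log\beta_t/\beta_t)$.

**Bound on $\Delta\tilde R_t$.** When $q_t>0$, apply (8) at $\theta_{t+1}$ between times $t$ and $t+1$. Since $u_t(\theta_{t+1})\ge cq_t^2$, we get $|Z_{t+1}|\le C\sqrt{\log(e/q_t)}$. We also have $q_t\le C/\sqrt{\beta_t}$ and $0\le\log(1+y)-y/(1+y)\le y^2/2$ for $y\ge0$. So (4) yields
$$\sqrt{\tfrac12D_{\rm KL}[p_{t+1}\|p_t]}=\frac{\sqrt\lambda}{2}q_t|Z_{t+1}|+O(1/\beta_t),\qquad q_t|Z_{t+1}|=O\Big(\sqrt{\frac{\log\beta_t}{\beta_t}}\Big).\tag{13}$$
With Lemma 3(c,d), this gives
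$$\Delta\tilde R_{t+1}=\frac{\sqrt\lambda}{2}D_tq_t|Z_{t+1}|+O(\beta_t^{-2}\log\beta_t),\tag{14}$$
and the claimed bound follows.

**Bound on $\Delta R_t$.** All constants in this paragraph are deterministic. For large $T$, let $s\le T$ be the first quiet time after $T/2$. It is a stopping time. For each $x$, the Gaussian tail bound gives
$$\mathbb E(L_s-f(x))_+\le\mathbb Ee^{-\beta_s/2}\le CT^{-b/2}.$$
Sum this over a uniform grid of about $T^{b/4}$ points and use $\mathbb E\|f\|_{C^{\alpha_0}}<\infty$. We get $\mathbb E(L_s-f^*)_+\le CT^{-c}$. In the other direction,
$$\mathbb E(f^*-L_s)_+\le\mathbb E(f(\theta_{s+1})-L_s)_+\le\mathbb E\big[(1+\sqrt{\beta_s})q_s\big]\le CT^{-c}.$$
For $t\ge T$ we have $R_t=\mathbb E_t(f^*-L_s)-(f^*-L_s)$. The inequalities of Doob and Markov give $\Pr(\sup_{t\ge T}|R_t|>2T^{-c/2})\le CT^{-c/2}$. The Borel–Cantelli lemma along $T=2^j$ gives $R_t=e_t$, and hence $\Delta R_t=e_t$. □

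## B Proof of Theorem 2

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\Theta$. The posterior covariance $k_t$ is the reproducing kernel of $\mathcal H$ under the norm
$$\|h\|_t^2=\|h\|_{\mathcal H}^2+\lambda\sum_{i\le t}h(\theta_i)^2.$$
Hence $\mathrm{Var}_t(\Lambda)=\sup\{(\Lambda h)^2:\|h\|_t\le1\}$. We use the following published facts.

- For Matérn kernels, $\mathcal H=H^m(\Theta)$ with $m=\nu+d/2$ and equivalent norms (Wendland, 2005, Chapter 10). There is an extension operator from $\Theta$ to $\mathbb R^d$ that is bounded in both $L^2$ and $H^m$ (Stein, 1970, Chapter VI, with interpolation).
- For the SE kernel with length scale $l$, the functions $(x-x_0)^{\mathbf n}e^{-|x-x_0|^2/(2l^2)}$, indexed by multi-indices $\mathbf n$, have squared norms proportional to $\mathbf n!\,l^{2|\mathbf n|}$. Moreover, $\mathcal H$ embeds in every $C^m(\Theta)$ (Steinwart and Christmann, 2008, Chapter 4).
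- For the SE kernel, any $n$ queries have information gain $\frac12\sum\log(1+\lambda q_t^2)=O(\log^{d+1}n)$ (Srinivas et al., 2010). Almost surely the minimizer is unique and $r(x)\ge c|x-\theta^*|^2$ on $\Theta$ (Iwazaki, 2025, Lemma 2, with compactness).

We prove four lemmas. Lemmas 4 and 5 serve the upper bounds, and Lemmas 6 and 7 serve the lower bounds.

**Lemma 4.** *There is $\alpha>0$ such that the following holds for all $w,\zeta>0$, with a deterministic $C$. For each large $B$ there is a deterministic integer $N$, with $N^d\le CB^{a-1+\zeta}$, such that $\sup\sigma_t\le wB^{-1/2}$ and $\|h\|_t\le1$ imply*
$$|h(x)-h(x')|\le CB^{-1/2}(N|x-x'|)^\alpha,\qquad\sum_J\sup_Jh^2\le CB^{\zeta-1}.$$
*The sum runs over the $N^d$ congruent subcubes $J$ of $\Theta$.*

*Proof.* For the SE kernel take $N=\lceil B^{\zeta/d}\rceil$ and $\alpha=1$. The second inequality follows from $\|h\|_\infty\le wB^{-1/2}$. The first follows from the interpolation inequality $\|\nabla h\|_\infty\le C_m(N\|h\|_\infty+N^{1-m}\|h\|_{C^m})$ with an integer $m\ge2+d/(2\zeta)$.

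For the Matérn kernel, put $|g|_N^2=\int(N^2+|\omega|^2)^m|\hat g(\omega)|^2d\omega$. Fix a smooth compactly supported $\chi$ that equals one on the unit cube. Let $\chi_J$ be its copy rescaled to $J$. Then
$$\sum_J|\chi_Jg|_N^2\le C|g|_N^2.$$
This is the standard localization inequality. For $N=1$ it follows from the Leibniz rule at integer orders and from interpolation at other orders. Scaling gives it for every $N$.

Let $g$ be the extension of $h$, and let $S=\sum_J\sup_Jh^2$. Since $\|h\|_{L^2}^2\le N^{-d}S$, we have $|g|_N^2\le C(1+N^{2\nu}S)$. Apply the variance bound to each $\chi_Jh$ and use $\sum_J\chi_J^2\le C$:
$$S\le\frac{w^2}{B}\sum_J\|\chi_Jh\|_t^2\le\frac{C_1w^2}{B}(1+N^{2\nu}S).$$
Choose $N=\lfloor(B/(2C_1w^2))^{1/(2\nu)}\rfloor$. Then $S\le C/B$ and $|g|_N\le C$. For $\alpha=\min(\nu,1)/2$, the rescaled Sobolev embedding gives $|g(x)-g(x')|\le CN^{-\nu}(N|x-x'|)^\alpha|g|_N$. □

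**Lemma 5.** *Let $\psi_t$ be $\mathcal F_t$-measurable with $\sum_t\psi_t^2\le B$. Define $G_0=0$ and $G_{t+1}=(G_t-\psi_tZ_{t+1}-\psi_t^2/2)_+$. For $p\in(0,1)$ there is a deterministic $C_p$ such that*
$$\mathbb E\sum_t\min(1,\psi_t^2)\,e^{p(G_t+Z_{t+1}^2/2)}\le C_pB.$$

*Proof.* The function $\Psi(y)=e^{py}-py-1$ satisfies $0\le\Psi(y_+)\le\Psi(y)$. Hence
$$\mathbb E_t\Psi(G_{t+1})\le\Psi(G_t)-e^{pG_t}\big(1-e^{-p(1-p)\psi_t^2/2}\big)+p\psi_t^2/2.$$
Take expectations, sum over $t$, and use $\mathbb E_te^{pZ_{t+1}^2/2}=(1-p)^{-1/2}$. □

**Lemma 6.** *Almost surely, for each $w\in(0,W)$ there is $c>0$ such that, for all large $T$,*
$$\#\{t<T:\sqrt{\beta_t}q_t\ge w\}\ge c\beta_T^a.$$

*Proof.* Choose a ball $A\subset\Theta$ with $\inf_Ar>w$. By Lemma 3(b), it suffices to count the queries in $A$. The same lemma shows that any $h\in\mathcal H$ with $h(x_0)=1$ satisfies
$$\|h\|_{\mathcal H}^2+\lambda\sum_{t\le T}h(\theta_t)^2\ge\sigma_T^{-2}(x_0)\ge\frac{\beta_T}{4W^2}.\tag{15}$$

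For the Matérn kernel we use bump functions, as in Scarlett et al. (2017). A smooth bump of height one and radius $C\beta_T^{-1/(2\nu)}$ has $\|h\|_{\mathcal H}^2\le\beta_T/(8W^2)$ if $C$ is large. By (15), its support contains at least $c\beta_T$ queries. The ball $A$ contains $c\beta_T^{d/(2\nu)}$ disjoint such supports.

For the SE kernel, apply the information gain bound to the subsequence of queries with $q_t>\varepsilon$. Discarding the other observations only increases the variances. So there are $O(\varepsilon^{-2}\log^{d+1}(1/\varepsilon))$ such queries. Thus, for $j\ge0$, at most $C4^j\beta_T(j+\log\beta_T)^{d+1}$ times $t<T$ have $\sqrt{\beta_t}q_t>2^{-j}$.

Lemma 3(b) gives $r(\theta_{t+1})\le2\sqrt{\beta_t}q_t+e_t$ and $\sqrt{\beta_t}q_t\le C$. Choose an integer $M\ge2$ for which this $e_t^{2M}$ is summable. Summing over $j$ gives
$$\sum_{t\le T}r(\theta_t)^{2M}\le C\beta_T\log^{d+1}\beta_T.$$
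Let $x_0$ be the center of $A$, let $n=\lceil\sqrt{\log\beta_T}\rceil$, and set
$$h(x)=\frac{|x-\theta^*|^{2M}}{|x_0-\theta^*|^{2M}}\Big(1-\frac{|x-x_0|^2}{d}\Big)^ne^{-|x-x_0|^2/(2l^2)}.$$
Then $\|h\|_{\mathcal H}^2\le e^{Cn\log n}=o(\beta_T)$. On $A$ we have $h^2\le C$. Outside $A$ we have $h^2\le Ce^{-cn}r^{2M}$, so the queries outside $A$ contribute $o(\beta_T)$ to (15). Hence $A$ contains at least $c\beta_T$ queries. □

The next lemma constructs a downward excursion of $L_t$. Its main point is that the algorithm keeps choosing points of large variance throughout the excursion.

**Lemma 7.** *Fix $0<w<w'<\bar w$ and $\gamma>0$. For a time $t$, put $B=\beta_t$ and $n_*=\lceil2\gamma\log B/(\lambda\bar w^2)\rceil$. Call $t$ **eligible** if $\sqrt Bq_t\ge w'$ and $\sqrt B\sup\sigma_t\le\bar w$. If $t$ is large and eligible, then with conditional probability at least $B^{-\gamma-o(1)}$ given $\mathcal F_t$,*
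$$\sqrt B\,q_{t+n_*}\ge w\qquad\text{and}\qquad L_t-L_{t+n_*}\ge\Big(\frac{\gamma w^3}{\bar w^2}-o(1)\Big)\frac{\log B}{B}.$$
*The $o(1)$ terms and the required size of $t$ are deterministic.*

*Proof.* Relabel time $t$ as $0$. All constants below are deterministic. Put
$$w_i=\sqrt Bq_i\le\bar w,\qquad z_i=\frac{w_i}{\sqrt{q_i^2+\lambda^{-1}}}\le\sqrt\lambda\,\bar w.$$
Then $\|u_i\|_0\le\|u_i\|_i=z_i/\sqrt B$. Hence $|u_i|\le\sigma_iz_i/\sqrt B$, with equality at $\theta_{i+1}$.

*Change of measure.* Let $Q$ be the law under which the variables $\xi_{i+1}=Z_{i+1}+z_i$, $i<n_*$, are independent standard normals. Define
$$A_n=\frac12\sum_{i<n}z_i^2,\qquad\hat w_n=\frac1{2A_n}\sum_{i<n}z_i^2w_i,\qquad X_n=\sum_{i<n}\big(z_i,\ z_iw_i,\ \bar w\sqrt B\,u_i\big)\xi_{i+1}.$$
Under $Q$, the process $X_n$ is a martingale in $\mathbb R^2\oplus(\mathcal H,\|\cdot\|_0)$. Its increments have norm at most $C_2|\xi_{i+1}|$. Let $E$ be the event that $\|X_n\|\le\delta n^{3/4}$ for all $n\le n_*$, where $\delta>0$ is chosen below.

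We claim that $Q(E)\ge c(\delta)>0$. Require $|\xi_i|\le\delta/(2C_2n_0)$ for $i\le n_0$, so that $\|X_n\|\le\delta/2$ for $n\le n_0$. Apply Doob's inequality on dyadic blocks. The conditional probability that $\|X_n-X_{n_0}\|>\delta n^{3/4}/2$ for some $n>n_0$ is at most $C\delta^{-2}\sum_{j\ge0}(2^jn_0)^{-1/2}$. This is below $1/2$ for a large $n_0=n_0(\delta)$, which proves the claim.

The density of the original law with respect to $Q$ is $\exp(\sum_{i<n_*}z_i\xi_{i+1}-A_{n_*})$. Thus $E$ has conditional probability at least
$$c(\delta)\exp\big(-\delta n_*^{3/4}-\lambda\bar w^2n_*/2\big)=B^{-\gamma-o(1)}.$$

*Motion of the lower bound.* Put $\ell_i=B(\mu_i-\sqrt B\sigma_i)$. For $i\le n_*$, this differs from $B\cdot\mathrm{LCB}_i$ by at most $1/B$, because $\beta$ changes by $O(n_*/t)$. By (1),
$$\ell_{i+1}-\ell_i=Bu_i\xi_{i+1}-Bz_iu_i+\frac{B^{3/2}u_i^2}{\sigma_i+\sigma_{i+1}}.$$
At $\theta_{i+1}$ the right side equals $z_iw_i\xi_{i+1}-z_i^2w_i/2+O(1/B)$. Since $\theta_{i+1}$ minimizes $\mathrm{LCB}_i$, summation gives
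$$B(L_0-L_n)\ge A_n\hat w_n-\|X_n\|-O(n/B).$$

At every point, completing the square shows that the same increment is at least $Bu_i\xi_{i+1}-z_i^2\sqrt B\sigma_0/2$. We sum this bound at the point $\theta_{n+1}$. We have $B|\sum_{i<n}u_i\xi_{i+1}|\le\|X_n\|$ on all of $\Theta$. Also, $\sigma_{i+1}^2\ge(1-z_i^2/B)\sigma_i^2$ gives $\sqrt B\sigma_0(\theta_{n+1})\le w_n+O(n/B)$. Therefore
$$B(L_0-L_n)\le A_nw_n+\|X_n\|+O(n^2/B).$$
For large $B$, on the event $E$ and for $1\le n\le n_*$, we conclude that
$$A_n\hat w_n-2\delta n^{3/4}\le B(L_0-L_n)\le A_nw_n+2\delta n^{3/4}.\tag{16}$$

*The variance stays large.* Suppose that $w_0,\dots,w_{n-1}\ge w$. For $1\le j\le n$ we then have $A_j\ge cj$, so (16) gives $w_j\ge\hat w_j-C\delta j^{-1/4}$. For $1\le j<n$ it follows that
$$\hat w_{j+1}-\hat w_j=\frac{z_j^2}{2A_{j+1}}(w_j-\hat w_j)\ge-C\delta j^{-5/4}.$$
Since $\hat w_1=w_0\ge w'$, we obtain $w_n\ge w'-C'\delta$, where $C'$ does not depend on $n$, $\delta$ or $B$. Choose $\delta=(w'-w)/C'$. By induction, $w_n\ge w$ for all $n\le n_*$.

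Hence $A_{n_*}\hat w_{n_*}\ge(1-o(1))\lambda w^3n_*/2$, and the first inequality in (16) completes the proof. □

We now prove the theorem. Eq. (5) follows from Lemmas 3(b) and 6.

### B.1 Lower bounds in (6) and (7)

Fix rationals $0<w<w'<\bar w$, $\gamma>0$ and $z\ge0$ with $\gamma+z^2/2<a$. Start a trial at the first large eligible time $t$. It succeeds if the conclusion of Lemma 7 holds and $|Z_{t+n_*+1}|\ge z\sqrt{\log\beta_t}$. Start the next trial at the first eligible time from $t+n_*+1$ onward, and continue in this way.

Given the past, a trial started at $t$ succeeds with probability at least $\beta_t^{-\gamma-z^2/2-o(1)}$. On the event $\{w'<W<\bar w\}$, Lemmas 3(b) and 6 show that at least $c\beta_T^a/\log\beta_T$ trials start before $T$. So the conditional success probabilities have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many trials succeed.

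Each trial starts with $D_t\ge-e_t$. Hence, for infinitely many $t$, we have simultaneously
$$\frac{\beta_tD_t}{\log\beta_t}\ge\frac{\gamma w^3}{\bar w^2}-o(1),\qquad\sqrt{\beta_t}q_t\ge w,\qquad\frac{|Z_{t+1}|}{\sqrt{\log\beta_t}}\ge z-o(1).$$
Let $w,w',\bar w$ tend to $W$. Taking $z=0$ and $\gamma\uparrow a$ gives the lower bound in (6). Letting both $\gamma$ and $z^2$ increase to $2a/3$ and using (14) gives the lower bound in (7).

### B.2 Upper bounds in (6) and (7)

Call $t$ **deep** if $D_t>1/\beta_t$. We show that, along deep times,
$$\frac{\beta_tD_t}{W}+\frac{Z_{t+1}^2}{2}\le(a+o(1))\log\beta_t.\tag{17}$$
This is enough. By (13) and (14), times that are not deep contribute zero to both upper limits. At deep times, (17) gives the upper bound in (6). Together with (5), (14) and
$$\max\{\gamma z:\ \gamma,z\ge0,\ \gamma+z^2/2\le a\}=(2a/3)^{3/2},$$
it also gives the upper bound in (7).

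*Step 1: a bound on a grid.* Fix rationals $w>0$ and $\zeta,p\in(0,1)$. Let $B$ range over the powers of $1+\zeta$. Put $\eta=B/w$, and take $N$ from Lemma 4. Choose a grid that comes within $N^{-1}B^{-2\zeta/\alpha}$ of every point of $\Theta$ and has $O(B^{a-1+\zeta+2d\zeta/\alpha})$ points.

Let $\tau$ be the first time at which $\sup\sigma_t\le wB^{-1/2}$. For a grid point $x'$, set $\psi_t=\eta u_t(x')\mathbf 1\{t\ge\tau\}$. Then $\sum_t\psi_t^2\le B$. The process of Lemma 5 satisfies
$$G_t\ge\eta\big(\mu_s(x')-\mu_t(x')\big)-\frac{\eta^2}{2}V_{s,t}(x')\qquad(\tau\le s\le t).\tag{18}$$
Put $C_0=2+2d/\alpha$. Sum Lemma 5 over the grid, and apply Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $B$, all grid points and all $t$,
$$\min(1,\psi_t^2)\,e^{p(G_t+Z_{t+1}^2/2)}\le B^{a+C_0\zeta}.\tag{19}$$

*Step 2: an excursion makes few queries in each cell.* Work on the event $\{W<w\}$. Let $t$ be a large deep time with $B\le\beta_t<(1+\zeta)B$. Let $s$ be the last quiet time before $t$, and let $[s',t]$ be the maximal run of deep times ending at $t$. Large quiet times are not deep, so $s<s'$. Lemma 3(b) gives $\tau\le s$.

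For $i\in[s',t]$, Eq. (12) gives $\sigma_s(\theta_{i+1})\ge c/(\sqrt B\log B)$ and $V_{s,i}(\theta_{i+1})\le C\sigma_s^2(\theta_{i+1})\log B/B$. Hence
$$q_i\ge\frac{c}{\sqrt B\log B},\qquad V_{s,i}(\theta_{i+1})\le\frac{C\log B}{B^2}.\tag{20}$$
Suppose that $|x-\theta_{i+1}|\le N^{-1}(\log B)^{-2/\alpha}$. By Lemma 4, $f(x)-f(\theta_{i+1})$ has standard deviation at most $q_i/2$ under $p_i$. Therefore $k_i(x,\theta_{i+1})\ge q_i^2/2$, and
$$u_i(x)\ge\frac{c}{B\log^2B}.\tag{21}$$

Consider a set of diameter $N^{-1}(\log B)^{-2/\alpha}$ that receives $n$ of the queries $\theta_{i+1}$, $i\in[s',t]$. Apply (21) at the last of them and compare with (20). We get
$$\frac{c(n-1)}{B^2\log^4B}\le\frac{C\log B}{B^2},$$
so $n\le C\log^5B$. Each subcube $J$ is covered by $C(\log B)^{2d/\alpha}$ such sets. It therefore receives at most $B^\zeta$ queries during the run.

The second inequality of Lemma 4 now gives $\|h\|_t^2\le(1+CB^{2\zeta-1})\|h\|_{s'}^2$ for all $h\in\mathcal H$. By duality, for every $\Lambda$,
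$$V_{s',t}(\Lambda)\le CB^{2\zeta-1}\,\mathrm{Var}_{s'}(\Lambda).\tag{22}$$

*Step 3: rounding to the grid.* Let $x=\theta_{t+1}$, let $x'$ be the nearest grid point, and let $\Lambda h=h(x)-h(x')$. Lemma 4 gives $\mathrm{Var}_{s'}(\Lambda)\le CB^{-1-4\zeta}$. By (22), $V_{s',t}(\Lambda)\le CB^{-2-2\zeta}$. Eq. (10) then gives $\Lambda\mu_t-\Lambda\mu_{s'}=o(1/B)$.

The triangle inequality in $\ell^2$ gives $|V_{s',t}(x)^{1/2}-V_{s',t}(x')^{1/2}|\le CB^{-1-\zeta}$. With (20), this yields $V_{s',t}(x)-V_{s',t}(x')=o(B^{-2})$.

The time $s'-1$ is not deep, and $\sup|u_{s'-1}|\le C/B$. So (10) and (11), applied to this single step, give $D_{s'}\le C\sqrt{\log B}/B$.

Now apply (11) between $s'$ and $t$, noting that $\sqrt{\beta_t}/\sigma_{s'}(x)\ge\eta$. Replace $x$ by $x'$ and use (18). We obtain
$$\eta D_t\le G_t+C\sqrt{\log B}.$$
By (21) with $i=t$, we have $\psi_t\ge c/\log^2B$. Eq. (19) therefore gives
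$$\frac{\beta_tD_t}{(1+\zeta)w}+\frac{Z_{t+1}^2}{2}\le\Big(\frac{a+C_0\zeta}{p}+o(1)\Big)\log\beta_t.$$
Letting $w\downarrow W$, $\zeta\downarrow0$ and $p\uparrow1$ through the rationals proves (17), and with it Theorem 2. □
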